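\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{corollary}{COROLLARY}
\newtheorem{remark}{REMARK}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf Critical dimensions of the bias-corrected generalized likelihood ratio test: Return of the bias and a second correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract:}
The bias-corrected generalized likelihood ratio test of Niu, Guo and Zhu leaves each response out of its own kernel fit, but not out of the estimated index along which that fit is computed. We ask whether the bias returns through the index when the number $p$ of covariates grows. The answer is given for a linear null model whose covariates are Gaussian apart from the index. With the least squares index and bandwidth $h$, the bias reappears at the critical dimension $n^{1-1/(2k)}h^{-1/(4k)}$. Here $k+1$ is the order of the first conditional error moment that differs from that of a homoscedastic normal error. When $p$ is proportional to $n$ and the errors are independent of the covariates, the Wilks phenomenon holds if and only if they are normal. Removing the response from the index as well does not cure the problem, and can lower the critical dimension. We give a second correction under which the statistic is asymptotically standard normal whenever $\lim p/n<1$. It needs neither sparsity, sample splitting, homoscedasticity nor normal errors. It detects alternatives along the index at the rate $n^{-1/2}h^{-1/4}$, and for every $p=o(n)$ it has the local power of the test that knows the index.}

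\section{Introduction}

Linear regressions are often fitted with a number of predictors that is not small relative to the sample size. Their adequacy still has to be checked. Smoothing over all predictors is then hopeless, so the check is usually made along an estimated direction.

Consider the model
\begin{equation}\label{model}
Y=\alpha+\beta^\top X+\varepsilon,\qquad \E(\varepsilon|X)=0,\qquad X\in\mathbb R^p .
\end{equation}
It can be checked by local smoothing tests (H\"ardle and Mammen, 1993; Zheng, 1996) or by global smoothing tests (Stute and Zhu, 2002). The generalized likelihood ratio test of Fan, Zhang and Zhang (2001) is of the first kind. Its null limit is free of nuisance quantities, which is called the Wilks phenomenon. Niu, Guo and Zhu (2015) modified it in two ways. Following Guo, Wang and Zhu (2016), they smoothed over an estimated index instead of over $X$. They also replaced the nonparametric residual sum of squares by a sum of absolute products of parametric and leave-one-out residuals. For fixed $p$, this removes the diverging bias of the statistic.

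There is a tension between these two devices. The bias correction deletes $y_i$ from the $i$th local average. But $y_i$ has been used to estimate the index, so it still influences where that average is taken. Does the bias come back in this way as $p$ grows, and at what dimension?

Existing results do not settle this. With diverging dimension, Tan and Zhu (2019) and Tan, Guo and Zhu (2022) treat general parametric models, under conditions that require at least $p=o(n^{1/3})$. Larger dimensions have been reached through sparsity or sample splitting; see Jankov\'a et al.\ (2020), Tan, Tang and Zhu (2026) and Liu, Yang and Xu (2026). Anatolyev and S{\o}lvsten (2023) allow proportionally many regressors, but the regressors under test may not depend on the responses. For normal errors, residuals are independent of fitted values and exact tests exist (Milliken and Graybill, 1970; see also Shah and B\"uhlmann, 2018). The closest phenomenon known to us is due to Mammen (1996), who showed that high dimension biases the empirical distribution of residuals. Our question concerns their dependence on the index.

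We obtain three results.
\begin{enumerate}
\item For $p=o(n)$, the standardized statistic has a bias asymptotic to an explicit constant times $nh^{1/2}(p/n)^{2k}$. For the least squares index, the critical dimension is $n^{1/2}h^{-1/4}$ under heteroscedasticity, $n^{3/4}h^{-1/8}$ for skewed i.i.d.\ errors, $n^{5/6}h^{-1/12}$ for symmetric ones with nonzero excess kurtosis, and so on. An index obtained from a nonlinear transform of the response fails at $n^{1/2}h^{-1/4}$ even for normal errors.
\item For $p$ proportional to $n$, a correct model with non-normal i.i.d.\ errors is rejected with probability tending to one.
\item A second correction, with no new tuning parameter, restores the standard normal limit whenever $\lim p/n<1$.
\end{enumerate}

The proofs reduce the problem exactly to one with six variables, by a standard rotation argument. It is known that out-of-sample predictions in high dimension behave like the true index plus Gaussian noise (El Karoui et al., 2013; Bellec, 2022), and Sawaya, Uematsu and Imaizumi (2024) use this to estimate a link function. A null distribution requires such a description jointly over all observations and at accuracy $n^{-1/2}$. Our correction borrows the Gaussian randomization of Tian and Taylor (2018) and Leiner et al.\ (2025). We apply it to the estimation error of the index, so the response need not be Gaussian.

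The scope is narrower in some respects than that of the papers above. The null model is linear. The covariates are Gaussian in the directions other than the index, which covers $X\sim N(m,\Sigma)$ with any unknown nonsingular $\Sigma$. The index comes from regressing $Y$, or a transform of $Y$, on $X$. The kernel-weighted OPG and MAVE estimates used by Niu, Guo and Zhu are not covered, and our tests are directional. All results are asymptotic, and no simulation is reported.

Section~2 constructs the statistics. Section~3 gives their null distributions and power, and Section~4 works out examples. Conditions and proofs are in the Appendix.

\section{Test statistic construction}

Write $Z=\alpha+\beta^\top X$. The hypotheses are
\[
H_0:\ Y=Z+\varepsilon,\qquad H_{1n}:\ Y=Z+C_n\Delta(Z)+\varepsilon ,
\]
where $\E\Delta(Z)=\E\{Z\Delta(Z)\}=0$. Let $f$ be the density of $Z$, and put $\sigma^2(t)=\E(\varepsilon^2|Z=t)$, $\sigma^2=\E\varepsilon^2$ and $\gamma=p/n$. For an i.i.d.\ sample of size $n$, let $y$ and $z$ be the vectors of responses and true indices. Let $H$ be the hat matrix of the regression with intercept, and let $\hat e=y-Hy$.

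\subsection{The bias-corrected statistic}

Take a kernel $K$, a bandwidth $h$ and $\iota\in\{0,1\}$. For an index vector $u$ and a residual vector $e$, define
\[
w_{ij}=\frac{K\{(u_i-u_j)/h\}}{\sum_{l\ne i}K\{(u_i-u_l)/h\}},\qquad
d_i=\sum_{j\ne i}w_{ij}\{e_j+\iota(u_j-u_i)\},
\]
with $0/0=0$, and
\begin{equation}\label{R}
R(u,e)=\frac{\sum_i\pi(u_i)\,|e_i|\,\{|e_i|-|e_i-d_i|\}}
{\{2\sum_i\sum_{j\ne i}\pi^2(u_i)\,w_{ij}^2\,e_i^2e_j^2\}^{1/2}} .
\end{equation}
If $\iota=1$ and $(u,e)=(Hy,\hat e)$, then $e_i-d_i=y_i-\sum_{j\ne i}w_{ij}y_j$. With $\pi\equiv1$, (\ref{R}) is then the standardized bias-corrected statistic of Niu, Guo and Zhu along the least squares direction, with $h$ measured on the scale of the fitted values. We use a compactly supported weight $\pi$ in place of their assumption that $f$ is bounded below. The choice $\iota=0$ smooths residuals instead of responses, as in Fan and Jiang (2007), and allows larger bandwidths. The results hold for both choices.

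\subsection{Estimation of the index}

Following Li and Duan (1989), estimate the index by regressing a transform $T(Y)$ on $X$, and set
\[
R_n=R\big(HT(y),\hat e\big).
\]
The main case is $T(y)=y$. This gives the least squares index, which is also what OPG returns when its kernel weights are constant. An indicator $T$ gives sliced inverse regression with two slices.

Other transforms than the identity are considered only under $H_0$ and with $\iota=0$. An affine change of $T$ then only changes the scale of $h$ and the location and scale of $\pi$. So, when $T(Y)$ is correlated with $Z$, we may normalize $T$ so that
\begin{equation}\label{norm}
A=T(Y)-Z\quad\text{satisfies}\quad \E A=\E(ZA)=0 .
\end{equation}
For least squares under $H_0$ we have $A=\varepsilon$.

Lemma~\ref{red} shows that, under $H_0$, the index and the residual behave like i.i.d.\ copies of
\begin{equation}\label{pair}
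U=Z+\gamma A+\sqrt{\gamma(1-\gamma)}\,G_A,\qquad
\Ec=(1-\gamma)\varepsilon-\sqrt{\gamma(1-\gamma)}\,G_\varepsilon .
\end{equation}
Here $(G_\varepsilon,G_A)$ is centered normal, has the covariance matrix of $(\varepsilon,A)$, and is independent of $(Z,Y)$. The variables $U$ and $\Ec$ are uncorrelated. In general, however, $\E(\Ec|U)\ne0$, and the test mistakes this for lack of fit.

\subsection{A second correction}

The natural remedy is to remove $y_i$ from the index too. The leave-one-out prediction is $y_i-\hat e_i/(1-H_{ii})$. As in generalized cross-validation, we replace $H_{ii}$ by $\gamma$ and define
\[
\tilde z=y-\frac{\hat e}{1-\gamma},\qquad \tilde R_n=R(\tilde z,\,y-\tilde z).
\]
The pair (\ref{pair}) becomes $(Z+\tau_nG,\ \varepsilon-\tau_nG)$, where $G$ is standard normal and $\tau_n^2=\sigma^2\gamma/(1-\gamma)$. The error $\varepsilon$ has left the index, but the two coordinates still share $G$.

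To separate them, draw $\eta\sim N(0,I_n)$ independently of the data and put
\begin{equation}\label{star}
\hat\tau^2=\frac{\gamma}{n}\|y-\tilde z\|^2,\qquad
R_n^*=R(\tilde z+\hat\tau\eta,\ y-\tilde z+\hat\tau\eta).
\end{equation}
The index now contains $\eta_i+G_i$ and the residual contains $\eta_i-G_i$, and these are independent.

When $Z$ is normal, randomization can be avoided. Let $e^\dagger$ be the residual vector of the simple regression of $y$ on an intercept and $\tilde z$, and put $R_n^\dagger=R(\tilde z,e^\dagger)$. This recalibration is in the spirit of Copas (1983).

\section{Theoretical results}

Conditions (C1)--(C5) of the Appendix are assumed throughout. In particular, $\gamma\to\gamma_0\in[0,1)$. We write $\Nc_n$ for any sequence that converges in distribution to $N(0,1)$.

\subsection{Limiting null distribution}

Let $\sigma_{\varepsilon A}=\E(\varepsilon A)$. For $j\ge1$ define
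\begin{gather*}
\lambda_j(t)=\E\big(\varepsilon A^j-j\sigma_{\varepsilon A}A^{j-1}\,\big|\,Z=t\big),\\
J_j=\frac1{(j!)^2}\int\pi\,\frac{\{(\lambda_jf)^{(j)}\}^2}{f},\qquad
V_0=2\int K^2\int\pi^2(t)\{\sigma^2(t)\}^2\,dt .
\end{gather*}
Let $k$ be the smallest $j$ with $\lambda_jf\not\equiv0$. For least squares, $\lambda_j(Z)=\E(\varepsilon^{j+1}-j\sigma^2\varepsilon^{j-1}|Z)$. Hence $k+1$ is the order of the first conditional moment of $\varepsilon$ that differs from that of $N(0,\sigma^2)$. In that case $k$ is finite unless $\varepsilon$ is normal and independent of $Z$.

\begin{theorem}\label{t1}
Under $H_0$, if $p=o(n)$ and $k<\infty$, then
\[
R_n=\Nc_n+nh^{1/2}\Big(\frac pn\Big)^{2k}\Big\{\frac{J_k}{\sqrt{V_0}}+o_p(1)\Big\}.
\]
\end{theorem}

A nonzero integrable function is not a polynomial, so $(\lambda_kf)^{(k)}\not\equiv0$. Thus $J_k>0$ unless $\pi$ vanishes wherever this derivative does not. If $\lambda_kf$ is real analytic, then $J_k>0$ for every $\pi$.

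\begin{corollary}\label{c1}
In Theorem~\ref{t1}, suppose that $J_k>0$, and let
\[
p_k=n^{1-1/(2k)}h^{-1/(4k)} .
\]
Then $R_n\Rightarrow N(0,1)$ if and only if $p/p_k\to0$. If $p/p_k\to t<\infty$, then $R_n\Rightarrow N(t^{2k}J_k/\sqrt{V_0},1)$. If $p/p_k\to\infty$, the type I error of the upper-tailed or two-sided test tends to one.
\end{corollary}

The next theorem covers proportional dimension. It is a characterization of the normal law by constancy of regression, of the kind studied by Kagan, Linnik and Rao (1973).

\begin{theorem}\label{t2}
Assume $H_0$, let $T(y)=y$, and let $\varepsilon$ be independent of $X$.

(i) If $\varepsilon$ is normal, then $R_n\Rightarrow N(0,1)$ for every $\gamma_0\in[0,1)$.

(ii) If $\varepsilon$ is not normal and $\gamma_0>0$, then $P(R_n>cnh^{1/2})\to1$ for some $c>0$.
\end{theorem}

The rate in (ii) is the rate at which such statistics diverge under a fixed alternative.

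\begin{remark}\rm
Suppose in Theorem~\ref{t2} that $Z$ is normal, and let $U$ in (\ref{pair}) have density $f_U$, variance $v$ and Fisher information $I(U)$. Then $U$ is $\gamma\varepsilon$ plus an independent normal variable. Gaussian integration by parts gives
\[
\E(\Ec|U)=\frac{1-\gamma}{\gamma}\Big\{U-\E U+v\frac{f_U'}{f_U}(U)\Big\},\quad
\E\{\E(\Ec|U)^2\}=\Big(\frac{1-\gamma}{\gamma}\Big)^2v\{vI(U)-1\}.
\]
So the spurious lack of fit is proportional to the Fisher information distance of the fitted values from normality.
\end{remark}

We turn to the statistics of Section~2.3.

\begin{theorem}\label{t3}
Assume $H_0$.

(i) If $p=o(n)$, then
\[
\tilde R_n=\Nc_n+nh^{1/2}\Big(\frac pn\Big)^2
\Big\{\frac{\sigma^4}{\sqrt{V_0}}\int\pi\frac{(f')^2}{f}+o_p(1)\Big\}.
\]

(ii) For every $\gamma_0\in[0,1)$, $R_n^*\Rightarrow N(0,1)$.

(iii) If $Z$ is normal, then for every $\gamma_0\in[0,1)$, $R_n^\dagger\Rightarrow N(0,1)$.
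\end{theorem}

Unless $\pi f'\equiv0$, part (i) gives $\tilde R_n$ the lowest critical dimension, $p_1$, whatever the error law. Under homoscedasticity it therefore fails earlier than the uncorrected least squares statistic. Parts (ii) and (iii) allow the whole conditional law of $\varepsilon$ to depend on $Z$.

\subsection{Power study}

Let $\tau^2=\sigma^2\gamma_0/(1-\gamma_0)$, and let $G\sim N(0,1)$ be independent of $(Z,\varepsilon)$. For an index variable $U$ and a constant $v\ge0$, put
\[
\Lambda(U,v)=\frac{\E\big[\pi(U)\{\E(\Delta(Z)|U)\}^2\big]}
{\big[2\int K^2\int\pi^2(t)\{\E(\varepsilon^2|U=t)+v\}^2dt\big]^{1/2}} .
\]

\begin{theorem}\label{t4}
Assume $H_{1n}$ with $\pi\Delta\not\equiv0$, and let $\gamma_0\in[0,1)$.

(i) If $C_n=1$, then $P(R_n^*>cnh^{1/2})\to1$ for some $c>0$.

(ii) If $C_n=n^{-1/2}h^{-1/4}$, then $R_n^*\Rightarrow N(\Lambda^*,1)$, where
\[
\Lambda^*=\Lambda(Z+\sqrt2\,\tau G,\ 2\tau^2)>0 .
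\]

(iii) If $Z$ is normal, both statements hold for $R_n^\dagger$, with $\Lambda^*$ replaced by $\Lambda\{Z+\tau G,\ \Var(Z|Z+\tau G)\}$.
\end{theorem}

For $p=o(n)$ we have $\tau=0$, and the shift is $\E\{\pi(Z)\Delta^2(Z)\}/\sqrt{V_0}$. By Lemma~\ref{main}, this is also the shift of the infeasible statistic $R(z,y-z)$. After the second correction, estimating $o(n)$ coefficients thus affects neither the limiting size nor the local power.

\section{Examples}

In this section $X$ is normal and $\varepsilon$ is independent of $X$.

{\it Example 1 (least squares index).} Here $\lambda_k$ equals $\kappa_{k+1}$, the first nonzero cumulant of $\varepsilon$ of order above two. Since $f$ is analytic, $J_k>0$. As $\pi$ increases to $1$, the orthogonality relations of the Hermite polynomials give
\[
J_k\ \uparrow\ \frac{\kappa_{k+1}^2}{k!\,\Var(Z)^k}.
\]
By Corollary~\ref{c1} and Theorem~\ref{t2}, the condition $p=o(p_k)$ is necessary and sufficient over the whole range $\gamma_0\in[0,1)$. Every $k\ge2$ occurs. To see this, add to a normal density a small multiple of the $(k+1)$th derivative of a smooth, compactly supported density.

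{\it Example 2 (transformed response).} Let $\varepsilon$ be normal with density $\varphi$. Then $\lambda_1=\sigma^2(T*\varphi)'-\sigma_{\varepsilon A}$, which is analytic. Gaussian convolution is injective on functions of polynomial growth, so $\lambda_1\equiv0$ only if $T$ is affine almost everywhere. Every other transform has $k=1$ and $J_1>0$.

\begin{center}\small
\begin{tabular}{llll}
\hline
Statistic & Errors & Critical dimension & At $h=n^{-1/5}$, $\iota=0$\\
\hline
$R_n$, $T$ not affine & normal & $n^{1/2}h^{-1/4}$ & $n^{0.55}$\\
$\tilde R_n$ & any in (C2) & $n^{1/2}h^{-1/4}$ & $n^{0.55}$\\
$R_n$, least squares & centered Gumbel & $n^{3/4}h^{-1/8}$ & $n^{0.775}$\\
$R_n$, least squares & logistic & $n^{5/6}h^{-1/12}$ & $n^{0.85}$\\
$R_n$, least squares & normal & \multicolumn{2}{l}{valid for all $\gamma_0<1$}\\
$R_n^*$, $R_n^\dagger$ & any in (C2) & \multicolumn{2}{l}{valid for all $\gamma_0<1$}\\
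\hline
\end{tabular}
\end{center}

\section*{Appendix. Proofs of theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We use the following conditions.
\begin{itemize}
\item[(C1)] $p\ge2$ and $\gamma\to\gamma_0\in[0,1)$. Some invertible affine map, which is unknown and may depend on $n$, sends $X$ to $(Z,W^\top)^\top$, where $W\sim N(0,I_{p-1})$ is independent of $(Z,\varepsilon)$.
\item[(C2)] $(Z,\varepsilon)$ has a density $\rho$ that does not depend on $n$, and $\E(\varepsilon|Z)=0$. This density is smooth, and it and all its derivatives decrease faster than any power.
\item[(C3)] $\Delta$ is smooth, and it and each of its derivatives have polynomial growth. The sequence $C_n$ converges, with $C_n=0$ under $H_0$. The transform $T$ is measurable, has polynomial growth and satisfies (\ref{norm}).
\item[(C4)] $K$ is a symmetric Lipschitz density supported in $[-1,1]$. The weight $\pi\ge0$ is Lipschitz, has compact support and is not identically zero. Also $f>0$ on its support.
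\item[(C5)] For some $\delta>0$, $n^{-1/2+\delta}\le h\le n^{-\delta}$. If $\iota=1$, then also $h\le n^{-2/9-\delta}$.
\end{itemize}

\begin{remark}\rm
For $\iota=1$, (C5) asks for $nh^2\to\infty$ and $nh^{9/2}\to0$ with a polynomial margin. Niu, Guo and Zhu use both limits for a second-order kernel. Condition (C2) is chosen for simplicity. Some condition on the design is needed to identify the bias. Indeed, for a fixed design and i.i.d.\ errors, $\E\{\hat e_i(Hy)_i^2\}=\kappa_3(H_{ii}^2-\sum_jH_{ij}^3)$. This vanishes in a balanced one-way layout, whereas its counterpart for (\ref{pair}) is $\kappa_3\gamma^2(1-\gamma)$.
\end{remark}

Three lemmas are needed. Let $\mathbf A$ be the $n\times r$ matrix with columns $y-z$ and $T(y)-z$, where the second is omitted if $T(Y)=Y$ almost surely. Its rows are centered and uncorrelated with $Z$. Their covariance matrix $\Omega_n$ has a nonsingular limit. For $r=2$ this holds because $(Z,Y)$ has a density, so that $T(Y)-Z=c(Y-Z)$ would force $c=1$.

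\begin{lemma}\label{red}
Jointly with $(z,y)$, the matrix $H\mathbf A$ has the same law as
\[
\gamma\mathbf A+\sqrt{\gamma(1-\gamma)}\,\mathbf G\Omega_n^{1/2}+(\mathbf 1,z,\mathbf A,\mathbf G)\Theta_n .
\]
Here $\mathbf G$ is an $n\times r$ matrix of i.i.d.\ $N(0,1)$ variables independent of $(z,y)$, and the $(2r+2)\times r$ matrix $\Theta_n$ is $O_p(n^{-1/2})$.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{red}.}
Let $H_0$ be the projection on the span of $\mathbf 1$ and $z$, and condition on $(z,y)$. By (C1), $P=H-H_0$ projects on a uniformly distributed $(p-1)$-dimensional subspace of the orthogonal complement of this span. Put
\begin{gather*}
S=\mathbf A^\top(I-H_0)\mathbf A/n,\qquad F=(I-H_0)\mathbf A(nS)^{-1/2},\\
\Gamma=F^\top PF,\qquad L=PF-F\Gamma .
\end{gather*}
Then $F^\top F=I_r$ and $L^\top L=\Gamma-\Gamma^2$. The columns of $L$ lie in the orthogonal complement $\mathcal V$ of the columns of $(\mathbf 1,z,\mathbf A)$.

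Let $O$ be an orthogonal map fixing $\mathcal V^\perp$ pointwise. Replacing $P$ by $OPO^\top$ preserves its law and sends $(\Gamma,L)$ to $(\Gamma,OL)$. Take $O$ to be Haar distributed and use the polar decomposition of $L$. This shows that we may write $L=F_1(\Gamma-\Gamma^2)^{1/2}$, where $F_1$ is a uniform orthonormal $r$-frame in $\mathcal V$, independent of $\Gamma$. Realize $F_1$ as $\mathbf G_1(\mathbf G_1^\top\mathbf G_1)^{-1/2}$, where $\mathbf G_1$ is the projection of $\mathbf G$ on $\mathcal V$. Then
\begin{equation}\label{exact}
\begin{split}
H\mathbf A={}&H_0\mathbf A+(I-H_0)\mathbf AS^{-1/2}\Gamma S^{1/2}\\
&+\mathbf G_1(\mathbf G_1^\top\mathbf G_1/n)^{-1/2}(\Gamma-\Gamma^2)^{1/2}S^{1/2}.
\end{split}
\end{equation}

For each fixed unit vector $v$, the variable $v^\top\Gamma v$ has the beta law with parameters $(p-1)/2$ and $(n-p-1)/2$. Its mean is $\gamma+O(1/n)$ and its variance is $O(\gamma/n)$. By polarization, $\Gamma=\gamma I_r+O_p(\sqrt{\gamma/n})$. Applying $|\sqrt x-\sqrt{x'}|\le|x-x'|/\sqrt{x'}$ to the eigenvalues gives
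\[
(\Gamma-\Gamma^2)^{1/2}=\sqrt{\gamma(1-\gamma)}\,I_r+O_p(n^{-1/2}).
\]
By Chebyshev's inequality for the sample moments, $S-\Omega_n$ and $\mathbf G_1^\top\mathbf G_1/n-I_r$ are $O_p(n^{-1/2})$. So are the coefficients of $H_0\mathbf A$ on $(\mathbf 1,z)$ and those of $\mathbf G-\mathbf G_1$ on $(\mathbf 1,z,\mathbf A)$. Substituting in (\ref{exact}) proves the lemma. $\Box$

\medskip
Now let $\xi=(Z,1,Y,T(Y),G^{(1)},G^{(2)})^\top$, where the last two entries are independent standard normal variables, independent of $(Z,Y)$.

\begin{lemma}\label{smooth}
Let $q$ be a polynomial, and let $a\in\mathbb R^6$ have $a_1\ne0$. The signed measure $\E\{q(\xi);\,a^\top\xi\in\cdot\}$ has a density that is smooth in its argument $t$, in $a$ and in $C_n$. This density and each of its partial derivatives are bounded, uniformly over $t\in\mathbb R$ and over compact sets of $(a,C_n)$ on which $a_1\ne0$.
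\end{lemma}

\noindent{\it Proof of Lemma~\ref{smooth}.}
The density of $(Z,Y)$ is $\rho_n(x,x')=\rho\{x,x'-x-C_n\Delta(x)\}$. It and its derivatives in $(x,x',C_n)$ decrease faster than any power of $|x|+|x'|$, uniformly for bounded $C_n$. Put $\xi_-=(1,x',T(x'),G^{(1)},G^{(2)})^\top$ and $x_t=\{t-(a_2,\ldots,a_6)\xi_-\}/a_1$. The required density is
\[
|a_1|^{-1}\,\E\int q(x_t,\xi_-)\,\rho_n(x_t,x')\,dx' .
\]
Each derivative of the integrand is a sum of derivatives of $\rho_n$ multiplied by polynomials in $(x_t,\xi_-)$. It is therefore bounded by $(1+|x'|)^{-2}$ times a polynomial in $|G^{(1)}|$ and $|G^{(2)}|$. The claim follows by differentiating under the integral. $\Box$

\medskip
For $\theta=(a,b)\in\mathbb R^{12}$, let $U=a^\top\xi$ and $\Ec=b^\top\xi$. Let $f_\theta$ be the density of $U$, and put
\[
\nu_\theta(t)=\E(\Ec|U=t)f_\theta(t),\qquad s_\theta(t)=\E(\Ec^2|U=t).
\]
Along a convergent deterministic sequence $\theta_n$ we write $f_n,\nu_n,s_n$ for these functions and $f_\infty,\nu_\infty,s_\infty$ for their limits.

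\begin{lemma}\label{main}
Let $\xi_1,\ldots,\xi_n$ be i.i.d.\ copies of $\xi$. Suppose that $\theta_n$ converges to a point with $a_1b_1\neq0$, and that $f_\infty>0$ on the support of $\pi$. Let $(\hat a,\hat b)=\theta_n+O_p(n^{-1/2})$, with arbitrary dependence on the sample, and put $u_i=\hat a^\top\xi_i$ and $e_i=\hat b^\top\xi_i$. Define
\[
M_n=\sup_t\{|\nu_n(t)|+|\nu_n'(t)|\},\qquad V=2\int K^2\int\pi^2s_\infty^2 .
\]

(i) If $M_n\to0$, then
\[
R(u,e)=\Nc_n+\frac{nh^{1/2}}{\sqrt V}\Big\{\int\frac{\pi\nu_n^2}{f_n}+M_n^2\,o_p(1)\Big\}.
\]

(ii) If $\pi\nu_\infty\not\equiv0$, then $P\{R(u,e)>cnh^{1/2}\}\to1$ for some $c>0$.
\end{lemma}

The proof uses four known results. Here $\|\cdot\|_m$ is the $L^m$ norm, $m\ge2$, and the constants may depend on $m$.
\begin{itemize}
\item[(R)] Rosenthal's inequality: for i.i.d.\ centered $X_i$,
\[
\Big\|\sum_iX_i\Big\|_m\le C(n^{1/2}\|X_1\|_2+n^{1/m}\|X_1\|_m).
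\]
\item[(W)] Whittle (1960): for independent centered $X_i$ with $\|X_i\|_{2m}\le1$,
\[
\Big\|\sum_i b_iX_i\Big\|_m^2\le C\sum_i b_i^2,\qquad
\Big\|\sum_{i\ne j}B_{ij}X_iX_j\Big\|_m^2\le C\sum_{i\ne j}B_{ij}^2 .
\]
\item[(G)] For a symmetric $g$ with $\E\{g(\xi_1,\xi_2)|\xi_1\}=0$,
\[
\Big\|\sum_{i\ne j}g(\xi_i,\xi_j)\Big\|_m\le C(n\|g\|_2+n^{1/2+1/m}\|g\|_m).
\]
This follows by decoupling and Jensen's inequality from the Rosenthal-type bound of Gin\'e, Lata{\l}a and Zinn (2000).
\item[(H)] Hall (1984, Theorem~1): for such kernels $g_n$, put $\tilde g_n(x,x')=\E\{g_n(x,\xi)g_n(x',\xi)\}$. If $(\E\tilde g_n^2+n^{-1}\E g_n^4)/(\E g_n^2)^2\to0$, then $\sum_{i\ne j}g_n(\xi_i,\xi_j)/(2n^2\E g_n^2)^{1/2}\Rightarrow N(0,1)$.
\end{itemize}

\noindent{\it Proof of Lemma~\ref{main}.}
It suffices to work on the event that $(\hat a,\hat b)$ lies within a fixed multiple of $n^{-1/2}$ of $\theta_n$. Take an $n^{-10}$-net of this ball, with polynomially many points. For $\theta$ in the net, the pairs $(U_i,\Ec_i)=(a^\top\xi_i,b^\top\xi_i)$ are i.i.d. By Lemma~\ref{smooth}, $f_\theta$, $\nu_\theta$ and $s_\theta f_\theta$ are uniformly within $O(n^{-1/2})$ of their values at $\theta_n$. By the same lemma $\Ec$ has a bounded density, which also shows that $V>0$.

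Fix a compact neighborhood $\mathcal I$ of the support of $\pi$ on which $f_\infty>0$. For large $n$, each conditional moment of $\Ec$ given $U=t$ is bounded uniformly over $t\in\mathcal I$ and over the net. Put $\pi_i=\pi(U_i)$, $K_{ii}=0$, and $K_{ij}=K\{(U_i-U_j)/h\}$ for $i\ne j$.

Write $X\prec x_n$ if $P(|X|>n^\zeta x_n)=O(n^{-\ell})$ for all $\zeta,\ell>0$, uniformly over the net and over $i$. By Markov's inequality, this follows if $\|X\|_m=O(x_n)$ for every $m$. By the union bound, such estimates hold simultaneously over the net and over $i$ with probability tending to one.

{\it Step 1: local averages and the denominator.} Condition on $\xi_i$ and apply (R) and Lemma~\ref{smooth}. Since $h+(nh)^{-1/2}=O(n^{-\delta})$, we get
\begin{align}
\frac1{nh}\sum_jK_{ij}-f_n(U_i)&\prec n^{-\delta},\label{a1}\\
\frac1{nh}\sum_jK_{ij}^2\Ec_j^2-(s_nf_n)(U_i)\int K^2&\prec n^{-\delta},\label{a2}\\
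\frac1{nh}\sum_jK_{ij}\Ec_j-\int K(v)\nu_n(U_i+hv)\,dv&\prec(nh)^{-1/2},\label{a3}\\
\frac1{nh}\sum_jK_{ij}(U_j-U_i)&\prec h^2+(h/n)^{1/2}.\label{a4}
\end{align}
The last bound uses the symmetry of $K$.

By (\ref{a1}), the kernel sums are at least $cnh$ when $U_i\in\mathcal I$. Also $\max_i\|\xi_i\|\prec1$, and $K$ and $\pi$ are Lipschitz. Moving $(\hat a,\hat b)$ to the nearest point of the net therefore changes the relevant $w_{ij}$, $u_i$ and $e_i$ by $O_p(n^{-8})$, uniformly. It changes the numerator and the squared denominator of (\ref{R}) by $o_p(1)$. So it is enough to argue uniformly over the net.

By (\ref{a1}), (\ref{a2}) and (R), the squared denominator multiplied by $h$ is
\begin{equation}\label{den}
\frac{2\int K^2}{n}\sum_i\pi_i^2\Ec_i^2\frac{s_n}{f_n}(U_i)+o_p(1)=V+o_p(1).
\end{equation}
For real $e$ and $d$ we have
\begin{equation}\label{abs}
0\le ed-|e|(|e|-|e-d|)=2\{e(d-e)\}_+\le\tfrac12d^2\,1\{|e|\le|d|\}.
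\end{equation}
By (\ref{a1}), (\ref{a3}) and (\ref{a4}), $d_i=(\nu_n/f_n)(U_i)+o_p(1)$ uniformly over $i$ with $\pi_i>0$. By (\ref{abs}) and (R), the numerator is therefore at least
\[
\sum_i\pi_i\Big(\Ec_id_i-\frac{d_i^2}{2}\Big)=n\Big\{\frac12\int\frac{\pi\nu_\infty^2}{f_\infty}+o_p(1)\Big\}.
\]
Together with (\ref{den}), this proves (ii).

From now on assume that $M_n\to0$. Put $r_n=h^{-1/2}+nM_n^2$ and $\bar M=M_n+n^{-1/2}$. Then
\begin{equation}\label{amgm}
1\le\sqrt n\,\bar M\le Ch^{1/4}r_n,\qquad n\bar M^2\le Cr_n .
\end{equation}

{\it Step 2: removal of the absolute values.} Let $t_n=CM_n+n^{\delta/4}(nh)^{-1/2}$, with $C$ large. If $\iota=1$, then $h^2\le(nh)^{-1/2}$. So, by Step 1, with probability tending to one we have $|d_i|\le t_n$ whenever $\pi_i>0$, at every point of the net. Since $\Ec$ has a bounded density and $nt_n\ge\sqrt n$, Chernoff's bound gives $\#\{i:|\Ec_i|\le t_n\}=O_p(nt_n)$ uniformly over the net. By (\ref{abs}), the numerator differs from $\sum_i\pi_i\Ec_id_i$ by
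\[
O_p(nt_n^3)=O_p\{nM_n^3+n^{3\delta/4}(nh^2)^{-1/2}h^{-1/2}\}=o_p(r_n).
\]

{\it Step 3: reduction to a U-statistic.} Let $\omega=\pi/f_n$, set to zero off the support of $\pi$. It is Lipschitz uniformly in large $n$. Define
\[
Q(\theta)=\frac1{nh}\sum_{i\ne j}\omega(U_i)K_{ij}\Ec_i\Ec_j .
\]
Then
\[
\sum_i\pi_i\Ec_id_i-Q(\theta)=\sum_{i\ne j}B_{ij}\Ec_i\Ec_j+\iota\sum_i\ell_i\Ec_i ,
\]
where $B_{ij}=\pi_iw_{ij}-\omega(U_i)K_{ij}/(nh)$ and $\ell_i=\pi_i\sum_{j\ne i}w_{ij}(U_j-U_i)$. These coefficients depend only on $U_1,\ldots,U_n$, and only observations with $U_i\in\mathcal I$ contribute.

By (\ref{a1}), the row and column sums of $(|B_{ij}|)$ are $\prec n^{-\delta}$, and $\sum B_{ij}^2\prec n^{-2\delta}/h$. By (\ref{a4}), $\ell_i\prec h^2+(h/n)^{1/2}$. Given $U_1,\ldots,U_n$, the contributing $\Ec_i$ are independent, with means $O(\bar M)$ and bounded moments. Center them and apply (W) conditionally. With (\ref{amgm}), this gives
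\begin{align*}
\sum_{i\ne j}B_{ij}\Ec_i\Ec_j&\prec n^{-\delta}(h^{-1/2}+\sqrt n\,\bar M+n\bar M^2)\le Cn^{-\delta}r_n,\\
\sum_i\ell_i\Ec_i&\prec\{h^2+(h/n)^{1/2}\}(\sqrt n+n\bar M)\le C\{(nh^{9/2})^{1/2}+h^{3/4}\}r_n .
\end{align*}
By (C5), the numerator is $Q(\theta)+o_p(r_n)$, uniformly over the net.

{\it Step 4: Hoeffding decomposition.} Write $Q(\theta)=n^{-1}\sum_{i\ne j}\psi_\theta(\xi_i,\xi_j)$, where
\[
\psi_\theta(\xi_1,\xi_2)=\frac{\omega(U_1)+\omega(U_2)}{2h}K_{12}\Ec_1\Ec_2 .
\]
We have $\E(\psi_\theta|\xi_1)=\Ec_1m_\theta(U_1)$, where $m_\theta$ vanishes off $\mathcal I$ and
\begin{align*}
m_\theta(t)&=\int\frac{\omega(t)+\omega(t+hv)}2K(v)\nu_\theta(t+hv)\,dv\\
&=(\omega\nu_n)(t)+O(hM_n+n^{-1/2}).
\end{align*}
Hence
\[
\E Q(\theta)=(n-1)\int m_\theta\nu_\theta=n\int\omega\nu_n^2+O(hnM_n^2+\sqrt n\,\bar M).
\]
By (R), the linear term of the decomposition is $\prec\sqrt n\,\bar M$. By (\ref{amgm}), this term and the last remainder are $o_p(r_n)$ uniformly.

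There remains $D(\theta)=n^{-1}\sum_{i\ne j}g_\theta(\xi_i,\xi_j)$, where $g_\theta$ is the degenerate part of $\psi_\theta$. By the Lipschitz conditions,
\[
|\psi_\theta-\psi_{\theta_n}|\le Cn^{-1/2}h^{-2}(\|\xi_1\|+\|\xi_2\|)^3 .
\]
The difference also vanishes unless $|U_1-U_2|\le h$ at $\theta$ or at $\theta_n$. By Lemma~\ref{smooth}, any power of $\|\xi_1\|+\|\xi_2\|$ has integral $O(h)$ over that event. Thus $\|g_\theta-g_{\theta_n}\|_m\le Cn^{-1/2}h^{-2+1/m}$, and (G) gives
\[
\|D(\theta)-D(\theta_n)\|_m\le C(nh^2)^{-1/2}h^{-1/2}\{1+(nh)^{1/m-1/2}\}\le Cn^{-\delta}h^{-1/2}.
\]
We conclude that the numerator of (\ref{R}) is
\begin{equation}\label{num}
D(\theta_n)+n\int\pi\nu_n^2/f_n+o_p(r_n).
\end{equation}

{\it Step 5: asymptotic normality.} At $\theta=\theta_n$, Lemma~\ref{smooth} and a change of variables give $h\E\psi_\theta^2\to V/2$ and $\E\psi_\theta^4=O(h^{-3})$. They also give
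\begin{gather*}
\big|\E\{\psi_\theta(\xi_1,\xi_3)\psi_\theta(\xi_2,\xi_3)|\xi_1,\xi_2\}\big|\le Ch^{-1}|\Ec_1\Ec_2|\,1\{|U_1-U_2|\le2h\},\\
\E\{|\psi_\theta(\xi_1,\xi_3)|(1+|\Ec_3|)\,|\,\xi_1\}\le C|\Ec_1|,\\
|g_\theta-\psi_\theta|\le C(1+|\Ec_1|+|\Ec_2|).
\end{gather*}
For $g_n=g_{\theta_n}$ it follows that $h\E g_n^2\to V/2$, $\E g_n^4=O(h^{-3})$ and $\E\tilde g_n^2=O(h^{-1})$. The ratio in (H) is therefore $O\{h+(nh)^{-1}\}$. Result (H) applies also under $H_{1n}$, because $\xi$ is a function of $(Z,\varepsilon,G^{(1)},G^{(2)})$, whose law is fixed. Hence $h^{1/2}D(\theta_n)\Rightarrow N(0,V)$. Now (\ref{num}) and (\ref{den}) prove (i). $\Box$

\medskip
In each application below, $f_\infty=f$ if $\gamma_0=0$, and $f_\infty$ is a convolution with a nondegenerate normal density if $\gamma_0>0$. The positivity required in Lemma~\ref{main} therefore holds. We write $\phi_v$ for the law $N(0,v)$.

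\medskip\noindent{\it Proof of Theorem~\ref{t1} and Corollary~\ref{c1}.}
We have $HT(y)=z+H\{T(y)-z\}$ and $\hat e=(y-z)-H(y-z)$. By Lemma~\ref{red}, these vectors have the form required in Lemma~\ref{main}, with $\theta_n$ given by (\ref{pair}). In the coordinates of $\xi$, $a_1=1-\gamma=-b_1$.

For $\gamma<1$, define a function $\chi_\gamma$ by requiring
\begin{equation}\label{chi}
\int q\chi_\gamma=\E\{\varepsilon\,q(Z+\gamma A)-\gamma\sigma_{\varepsilon A}\,q'(Z+\gamma A)\}
\end{equation}
for all smooth $q$ with compact support. By Lemma~\ref{smooth}, $\chi_\gamma(t)$ exists and is smooth in $(\gamma,t)$, with bounded derivatives for $|\gamma|\le1/2$. Gaussian integration by parts in (\ref{pair}) gives
\[
\E\{\Ec q(U)\}=(1-\gamma)\E\{\varepsilon q(U)-\gamma\sigma_{\varepsilon A}q'(U)\}.
\]
Therefore
\begin{equation}\label{nu}
\nu_n=(1-\gamma)\,\chi_\gamma*\phi_{\gamma(1-\gamma)\Var A}.
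\end{equation}

Since $\E(\varepsilon|Z)=0$, we have $\chi_0=0$. Differentiating (\ref{chi}) $j$ times at $\gamma=0$ gives $\int\lambda_jfq^{(j)}$, so that
\[
\partial_\gamma^j\chi_\gamma\big|_{\gamma=0}=(-1)^j(\lambda_jf)^{(j)}.
\]
These derivatives vanish for $j<k$. The convolution in (\ref{nu}) changes a function with bounded second derivative by $O(\gamma)$. Taylor's theorem therefore gives
\[
\nu_n=\frac{(-\gamma)^k}{k!}(\lambda_kf)^{(k)}+O(\gamma^{k+1})
\]
uniformly, and the same expansion holds after one differentiation in $t$. Thus $M_n=O(\gamma^k)$ and $\int\pi\nu_n^2/f_n=\gamma^{2k}\{J_k+o(1)\}$. Also $V=V_0$. The theorem follows from Lemma~\ref{main}(i). The corollary follows because $nh^{1/2}\gamma^{2k}=(p/p_k)^{2k}$. $\Box$

\medskip\noindent{\it Proof of Theorem~\ref{t2}.}
Let $\Phi_Z$ and $\Phi_\varepsilon$ be the characteristic functions of $Z$ and $\varepsilon$. By (\ref{pair}) and independence,
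\[
\int e^{{\rm i}st}\nu_n(t)\,dt=-{\rm i}(1-\gamma)e^{-\gamma(1-\gamma)\sigma^2s^2/2}\,\Phi_Z(s)\{\Phi_\varepsilon'(\gamma s)+\sigma^2\gamma s\,\Phi_\varepsilon(\gamma s)\}.
\]
For normal errors the last factor vanishes. Then $M_n=0$, and Lemma~\ref{main}(i) gives (i).

Now let $\gamma_0>0$ and suppose that $\pi\nu_\infty\equiv0$. Being a Gaussian convolution, $\nu_\infty$ is real analytic, so it vanishes everywhere. Since $\Phi_Z\ne0$ near the origin, $\Phi_\varepsilon'(s)=-\sigma^2s\Phi_\varepsilon(s)$ for small $s$. Hence $\varepsilon$ has all the moments of $N(0,\sigma^2)$ and is normal. For non-normal errors we therefore have $\pi\nu_\infty\not\equiv0$, and Lemma~\ref{main}(ii) gives (ii). $\Box$

\medskip\noindent{\it Proof of Theorems~\ref{t3} and~\ref{t4}.}
Put $\sigma_n^2=\E(Y-Z)^2$ and $\tau_n^2=\sigma_n^2\gamma/(1-\gamma)$. By Lemma~\ref{red} with $r=1$, we may write
\[
\tilde z=z+\tau_n\mathbf G+(\mathbf 1,z,y,\mathbf G)\,O_p(n^{-1/2}).
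\]
Hence $\|y-\tilde z\|^2/n=\sigma_n^2/(1-\gamma)+O_p(n^{-1/2})$, and $\hat\tau=\tau_n+O_p(n^{-1/2})$. The coefficients of the regression of $y$ on $(\mathbf 1,\tilde z)$ are likewise within $O_p(n^{-1/2})$ of their population values. Take $\eta_i$ as the last coordinate of $\xi_i$. Lemma~\ref{main} then applies to all three statistics, and it remains to compute $\nu_n$ and $s_\infty$.

For $\tilde R_n$ under $H_0$, we have $U=Z+\tau_nG^{(1)}$ and $\Ec=Y-U$, so $a_1=1=-b_1$. Integration by parts gives $\nu_n=\tau_n^2f'*\phi_{\tau_n^2}$. When $\gamma\to0$, this equals $\gamma\sigma^2f'+O(\gamma^2)$, with $M_n=O(\gamma)$ and $V=V_0$. This proves Theorem~\ref{t3}(i).

For $R_n^*$ we again have $a_1=1=-b_1$, and
\[
U=Z+\tau_n(G^{(2)}+G^{(1)}),\qquad \Ec=C_n\Delta(Z)+\varepsilon+\tau_n(G^{(2)}-G^{(1)}).
\]
The variable $G^{(2)}-G^{(1)}$ is independent of $(U,Z,\varepsilon)$, and $\E(\varepsilon|U,Z)=0$. Therefore
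\[
\nu_n=C_n(\Delta f)*\phi_{2\tau_n^2},\qquad M_n=O(|C_n|).
\]
If $C_n\to0$, then $s_\infty(t)=\E(\varepsilon^2|U=t)+2\tau^2$, with $U$ at its limit.

For $R_n^\dagger$ with normal $Z$, we have $U=Z+\tau_nG^{(1)}$. Since $Y-Z$ is centered and uncorrelated with $U$, the best linear predictor of $Y$ from $U$ is $\E(Z|U)$. So
\[
\Ec=C_n\Delta(Z)+\varepsilon+Z-\E(Z|U),\qquad a_1=1,\quad b_1=-\Var(Z)/\Var(U).
\]
It follows that $\nu_n=C_n(\Delta f)*\phi_{\tau_n^2}$. If $C_n\to0$, then $s_\infty(t)=\E(\varepsilon^2|U=t)+\Var(Z|U)$.

In the last two cases, $C_n=0$ gives $M_n=0$, which proves Theorem~\ref{t3}(ii) and (iii). For $C_n=n^{-1/2}h^{-1/4}$ we have $nh^{1/2}M_n^2=O(1)$, and Lemma~\ref{main}(i) gives the normal limits in Theorem~\ref{t4}.

Finally, $\pi\cdot\{(\Delta f)*\phi_v\}\not\equiv0$ for every $v\ge0$. For $v=0$ this follows from $\pi\Delta\not\equiv0$ and (C4). For $v>0$ the convolution is analytic, and its Fourier transform is not identically zero. The shifts are therefore positive, and Lemma~\ref{main}(ii) gives the statements for $C_n=1$. $\Box$

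\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anatolyev, S. and S{\o}lvsten, M. (2023). Testing many restrictions under heteroskedasticity. {\it J. Econometrics} 236, 105473.
\item Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
\item Copas, J. B. (1983). Regression, prediction and shrinkage. {\it J. R. Stat. Soc. B} 45, 311--354.
\item El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. {\it Proc. Natl. Acad. Sci. USA} 110, 14557--14562.
\item Fan, J. and Jiang, J. (2007). Nonparametric inference with generalized likelihood ratio tests. {\it Test} 16, 409--444.
\item Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. {\it Ann. Statist.} 29, 153--193.
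\item Gin\'e, E., Lata{\l}a, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In {\it High Dimensional Probability II}, 13--38. Birkh\"auser.
\item Guo, X., Wang, T. and Zhu, L. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. {\it J. R. Stat. Soc. B} 78, 1013--1035.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. {\it J. Multivariate Anal.} 14, 1--16.
\item H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. {\it Ann. Statist.} 21, 1926--1947.
\item Jankov\'a, J., Shah, R. D., B\"uhlmann, P. and Samworth, R. J. (2020). Goodness-of-fit testing in high dimensional generalized linear models. {\it J. R. Stat. Soc. B} 82, 773--795.
\item Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). {\it Characterization Problems in Mathematical Statistics}. Wiley.
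\item Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. {\it J. Amer. Statist. Assoc.} 120, 135--146.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. {\it Ann. Statist.} 17, 1009--1052.
\item Liu, X., Yang, Y. and Xu, W. (2026). SPARK: a general goodness-of-fit assessment via residual projection. arXiv:2609.37705.
\item Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. {\it Ann. Statist.} 24, 307--335.
\item Milliken, G. A. and Graybill, F. A. (1970). Extensions of the general linear hypothesis model. {\it J. Amer. Statist. Assoc.} 65, 797--807.
\item Niu, C., Guo, X. and Zhu, L. (2015). Enhancements of nonparametric generalized likelihood ratio test: bias-correction and dimension reduction. arXiv:1507.06090.
\item Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.
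\item Shah, R. D. and B\"uhlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. {\it J. R. Stat. Soc. B} 80, 113--135.
\item Stute, W. and Zhu, L. (2002). Model checks for generalized linear models. {\it Scand. J. Statist.} 29, 535--545.
\item Tan, F., Guo, X. and Zhu, L. (2022). Weighted residual empirical processes, martingale transformations and model checking for regressions. arXiv:2201.12537.
\item Tan, F., Tang, S. and Zhu, L. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.
\item Tan, F. and Zhu, L. (2019). Adaptive-to-model checking for regressions with diverging number of predictors. {\it Ann. Statist.} 47, 1960--1994.
\item Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. {\it Ann. Statist.} 46, 679--710.
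\item Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. {\it Theory Probab. Appl.} 5, 302--305.
\item Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. {\it J. Econometrics} 75, 263--289.
\end{list}}
\end{document}
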